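# Query-Level Stability and Generalization of the Whole Loss Distribution in Learning to Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies what query-level stability guarantees for a learning to rank algorithm. Known bounds compare the mean loss on the training queries with the mean loss on new queries. We show that the same assumptions make the whole distribution of the loss generalize. For $r$ training queries, stability coefficient $\tau$ and losses bounded by $B$, the Wasserstein distance between the training and test distributions is $O\big(\tau\ln\frac{eB}{\tau\delta}+B\sqrt{\ln(e/\delta)/r}\big)$ with probability $1-\delta$. The guarantee therefore holds for all Lipschitz functions of the loss at once. The main theorem contains the optimal bound for the mean as a special case, and for $\delta\le1/r$ it controls the whole distribution at that same optimal rate. We also prove that at constant confidence the logarithm $\ln(B/\tau)$ is necessary, up to a factor $\ln\ln(B/\tau)$. We apply the theory to the margin distributions of Ranking SVM and IRSVM.

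## 1. Introduction

In learning to rank for information retrieval, a model is trained on a sample of queries with judged documents and is then used on unseen queries. Lan et al. (2008) analyzed this process through query-level stability. Their main theorem assumes that the loss is bounded by $B$ and changes by at most $\tau$ when one of the $r$ training queries is deleted. It concludes that, with probability $1-\delta$, the expected risk $R$ and the empirical risk $\widehat R$ satisfy

$$R-\widehat R\le 2\tau+(4r\tau+B)\sqrt{\frac{\ln(1/\delta)}{2r}}.\tag{1}$$

Later work on uniform stability, completed by Nguyen-Cung and Nguyen (2026a), improves this to

$$|R-\widehat R|\le C\left[\tau\ln\frac e\delta+B\sqrt{\frac{\ln(e/\delta)}r}\right],\tag{2}$$

which is optimal. Throughout, $C$ and $c$ denote positive universal constants whose values may change.

Both bounds concern a single number, the mean loss. A trained ranker is also judged by trimmed means, by its performance on hard queries, by its histogram of margins, and by surrogate losses chosen after training. It is natural to ask whether stability makes all these quantities reliable together.

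In this paper we answer the question for the Wasserstein distance $W$ between the test distribution $\mu$ and the training distribution $\hat\mu$ of the loss. Under the assumptions of (1), and with $\tau\le B$, we prove

$$W(\mu,\hat\mu)\le C\left[\tau\ln\frac{eB}{\tau\delta}+B\sqrt{\frac{\ln(e/\delta)}r}\right].\tag{3}$$

The best stability term that we can derive for this distance from earlier results is of order $B^{1/3}\tau^{2/3}$ (Section 2.3). When $\tau=B/\sqrt r$, bound (3) improves the resulting rate from $r^{-1/3}$ to $r^{-1/2}\ln r$.

We make four contributions.

1. We bound the distance between the two distributions at every resolution $\theta$. The choice $\theta=B$ implies (2), and $\theta=\tau$ gives (3).
2. We show that for $\delta\le\max\{\tau/B,1/r\}$ the left side of (2) can be replaced by $W(\mu,\hat\mu)$, at the cost of a constant factor.
3. We construct a stable algorithm showing that this replacement is impossible at constant confidence. The lower bound matches (3) up to a factor $\ln\ln(B/\tau)$.
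4. We derive bounds on the margin distributions of Ranking SVM and IRSVM.

## 2. Previous Work

### 2.1. Learning to Rank

Ranking SVM (Herbrich et al., 1999; Joachims, 2002) weights all document pairs equally, whereas IRSVM (Cao et al., 2006) weights all queries equally. Lan et al. (2008) introduced the two-layer model of queries and documents used below, and compared the two algorithms by means of (1). Chen et al. (2010) and Tewari and Chaudhuri (2015) gave bounds based on the complexity of a function class. These results concern the mean of a loss fixed in advance.

### 2.2. Stability Theory

Bound (1) adapts the argument of Bousquet and Elisseeff (2002). Its stability term was reduced by Feldman and Vondrák (2018, 2019), and then by Bousquet et al. (2020) to order $\tau\ln r\ln(1/\delta)$. Nguyen-Cung and Nguyen (2026a) removed the factor $\ln r$. Dewasurendra (2026) and Nguyen-Cung and Nguyen (2026b) showed that (2), capped at $B$, is optimal for algorithms that are stable under replacement of one example.

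Nguyen-Cung and Nguyen (2026b) also extended (2) to statistics with values in a Hilbert space. There the stability, the bound $B$ and the generalization gap are all measured in the Hilbert norm.

### 2.3. Generalization of Distributions

Nakkiran and Bansal (2020) proposed comparing the distributions of a model's outputs on training and test data. Amann et al. (2023) and Liang and Barber (2025) use weaker forms of stability to compare leave-one-out residuals with prediction errors, in order to justify prediction intervals.

The closest result to ours is the Hilbert-valued bound just mentioned. Apply it in $L^2$ to the distribution function, smoothed over a window of width $\theta\le B$. This statistic has stability $O(\tau/\sqrt\theta)$, so the Cauchy–Schwarz inequality gives

$$W(\mu,\hat\mu)\le\theta+C\left[\tau\sqrt{B/\theta}\,\ln(e/\delta)+B\sqrt{\ln(e/\delta)/r}\right].$$

The best $\theta$ leaves a term of order $B^{1/3}(\tau\ln(e/\delta))^{2/3}$. We replace the product $\sqrt{B/\theta}\cdot\ln(e/\delta)$ by the sum $\ln(B/\theta)+\ln(e/\delta)$.

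Our proofs borrow several ideas.

- Reading an exponential moment as a count of fixed points of a random threshold map is due to Nguyen-Cung and Nguyen (2026a).
- Step 1 below is a Calderón–Zygmund stopping argument, as used in sparse domination (Lerner, 2013).
- The deletion rule in Step 2 comes from the rounding of packing programs (Bansal et al., 2012; Chekuri et al., 2019).
- Describing a random choice through a shared Poisson process follows Li and El Gamal (2018).
- Each level of our lower bound exploits an extreme feature among many, as in Dewasurendra (2026).

## 3. Probabilistic Formulation for Ranking

We use the model of Lan et al. (2008). A query $q$ is drawn from $P_{\mathcal Q}$. Given $q$, a labelled *associate* $\xi$ is drawn from $D_q$. The associate is a document, a pair or a list, together with its ground truth. A ranking function $f$ incurs the loss $l(f;\xi)$.

The training set $Z=(z_1,\dots,z_r)$ has independent entries. The entry $z_i$ consists of a query $q_i\sim P_{\mathcal Q}$ and $n_i\ge1$ associates $\xi_{i1},\dots,\xi_{in_i}$ drawn from $D_{q_i}$. The numbers $n_i$ are fixed and arbitrary. We write

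$$R(f)=\mathbb E\,l(f;\xi),\qquad \hat L(f;z_i)=\frac1{n_i}\sum_jl(f;\xi_{ij}),\qquad \widehat R(f)=\frac1r\sum_i\hat L(f;z_i).$$

An algorithm is a deterministic map $Z\mapsto f_Z$, and all maps are assumed measurable.

We attach a distribution $\nu(f;z_i)$ to each query in one of two ways. Our results hold for both.

(a) *Associate-level case.* $\nu(f;z_i)$ is uniform on the $n_i$ numbers $l(f;\xi_{ij})$.

(b) *Query-level case.* $\nu(f;z_i)$ is the point mass at $\hat L(f;z_i)$.

We call these numbers the *atoms* of $\nu(f;z_i)$. For fixed $f$, let $\hat\mu_f=\frac1r\sum_i\nu(f;z_i)$ and $\mu_f=\mathbb E\hat\mu_f$. Their means are $\widehat R(f)$ and $R(f)$. Substituting $f=f_Z$ gives the *training distribution* $\hat\mu$ and the *test distribution* $\mu$.

The Wasserstein distance is

$$W(\mu,\hat\mu)=\sup\left\{\int\phi\,d(\mu-\hat\mu):\ \phi\text{ is 1-Lipschitz}\right\}.$$

It equals the $L^1$ distance between the distribution functions, and also that between the quantile functions.

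Let $W_\theta$ be this distance after both measures are convolved with the uniform law on $[-\theta/2,\theta/2]$. We call it the distance at *resolution* $\theta$. The convolution preserves means, does not increase $W$, and moves each point by at most $\theta/2$. Hence

$$|R(f_Z)-\widehat R(f_Z)|\le W_\theta(\mu,\hat\mu)\le W(\mu,\hat\mu)\le W_\theta(\mu,\hat\mu)+\theta.\tag{4}$$

## 4. Stability Theory for the Loss Distribution

**Definition 1** (Lan et al., 2008). *An algorithm has query-level stability $\tau=\tau(r)$ if $|l(f_Z;\xi)-l(f_{Z\setminus z_j};\xi)|\le\tau$ for every training set $Z$ of $r$ queries, every $j$ and every $\xi$.*

We use only the following consequence of the definition.

**Lemma 1.** *Replacing one entry of $Z$ moves each atom of $\nu(f_Z;z)$ by at most $2\tau$, for every fixed $z$.*

*Proof.* Compare both training sets with the one from which that entry is deleted. In case (b), average over the associates. □

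**Theorem 1.** *Suppose that an algorithm has query-level stability $\tau$ and that $|l(f_Z;\xi)|\le B$ for all $Z$ and $\xi$. Then for every $\theta\in(0,B]$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$W_\theta(\mu,\hat\mu)\le C\left[\tau\ln\frac B\theta+\tau\ln\frac e\delta+B\sqrt{\frac{\ln(e/\delta)}r}\right].$$

The difficulty is that the Lipschitz function attaining the distance depends on the data and need not be stable. We replace it by a random sum of a few ramps that can be guessed from coarse scales to fine ones.

*Proof.* We begin with some reductions and notation. Put $p=\ln(e/\delta)$. We may assume $p\le r$, since $W\le2B$. We may also assume $\theta\ge B/r$, since $W_\theta\le W_{B/r}+B/r$ by (4).

Choose the integer $J$ with $12B\le2^J\theta<24B$, and let $\gamma=\max\{2\tau/(2^J\theta),1/r\}$. Divide all losses by $2^J\theta$ and translate them. In the new units $\theta=2^{-J}$, all atoms lie in $[\theta,1/4]$, and one replacement moves each atom by at most $\gamma$. It suffices to prove, in these units, that with probability at least $1-\delta$

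$$W_\theta(\mu,\hat\mu)\le C\big[\gamma(J+p)+\sqrt{p/r}\big].\tag{5}$$

Indeed, in the original units $J\le C\ln(eB/\theta)\le C\ln(er)$, so $(J+p)/r\le C\sqrt{p/r}$.

Fix two training sets $(z_i^+)$ and $(z_i^-)$. For $x\in\{-1,1\}^r$, let $f_x$ be trained on $(z_i^{x_i})_{i\le r}$. Put

$$\nu_i^\pm(x)=\nu(f_x;z_i^\pm),\qquad \nu_x=\frac1{2r}\sum_i\big(\nu_i^+(x)+\nu_i^-(x)\big),$$

$$v_i(x,\phi)=\int\phi\,d\big(\nu_i^-(x)-\nu_i^+(x)\big).$$

With the ramp $\psi(y)=\min\{1,\max\{0,y/\theta\}\}$, define

$$G_x(t)=\frac1r\sum_ix_i\,v_i\big(x,\psi(\cdot-t)\big),\qquad V(x)=\int|G_x(t)|\,dt.$$

Thus $V(x)$ is the distance $W_\theta$ between the loss distributions of $f_x$ on the unused entries and on the used entries. The function $G_x$ vanishes outside $[0,1/4]$.

A *dyadic interval* will mean a dyadic subinterval $I$ of $[0,1)$ of length at least $\theta$. We write $kI$ for the closed concentric interval of length $k|I|$. For intervals $I$ of one length, each point lies in at most $k+1$ of the $kI$.

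A *triple* is $u=(I,a,b)$ with $I$ dyadic and $a,b\in I$. Triples carry the measure $du=da\,db/|I|$, so those with a given $I$ have mass $|I|$. Let

$$\phi_u(y)=\psi(y-a)-\psi(y-b),\qquad\text{so that }|\phi_u|\le\mathbf 1_{5I}.$$

For $j\ge0$, write $j'=\min\{j,J\}$ and set

$$\Delta_j^u(y)=\begin{cases}\mathbf 1_{5I}(y),&|I|<2^{-j},\\ 2^{j'-j}\big(\mathbf 1\{|y-a|\le2^{1-j'}\}+\mathbf 1\{|y-b|\le2^{1-j'}\}\big),&|I|\ge2^{-j}.\end{cases}$$

The ramp is $2^J$-Lipschitz, takes values in $[0,1]$, and is constant on either side of $[0,\theta]$. Therefore

$$\big|\phi_u(y)-\mathbf 1\{|I|\ge2^{-j}\}\,\phi_u(y')\big|\le\Delta_j^u(y)\quad\text{whenever }|y-y'|\le2^{-j}.\tag{6}$$

For a given $x$, which we suppress from the notation, put

$$G=G_x,\qquad d(I)=\frac{\nu_x(5I)}{|I|},\qquad \alpha_j(u)=2^j\int\Delta_j^u\,d\nu_x,\qquad\alpha_{-1}(u)=1.$$

Note that $\alpha_j=\alpha_J$ for $j\ge J$. The proof has four steps.

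**1) Reduce the distance to local differences.** We construct a set $\Gamma$ of triples, depending on $x$, such that

$$V(x)\le8\int_\Gamma|G(a)-G(b)|\,du,\tag{7}$$

and, for $-1\le j\le J$,

$$\int_\Gamma\alpha_j\,du\le14,\qquad \alpha_j(u)\le C\,d(I)\quad\text{for }u=(I,a,b)\in\Gamma.\tag{8}$$

Build a tree with root $I_0=[0,1)$. The children of $I$ are the maximal dyadic $I'\subset I$ with $d(I')>30\,d(I)$. Since $d(I_0)=1$, every interval in the tree has $d(I)\ge1$.

By the Vitali covering lemma, we can select children whose intervals $5I'$ are disjoint and whose intervals $15I'$ cover all the children. Since $5I'\subset5I$, the children of $I$ have total length at most

$$\frac{15\,\nu_x(5I)}{30\,d(I)}=\frac{|I|}2.$$

Let $E_I$ be $I$ with its children removed. Then $|E_I|\ge|I|/2$, and the sets $E_I$ partition $[0,1)$. Write $\hat I$ for the parent of $I$ in the tree, with $\hat I_0=I_0$, and let

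$$\Gamma=\{(\hat I,a,b):\ I\text{ in the tree},\ a\in E_I,\ b\in E_{\hat I}\}.$$

Let $A_I$ be the average of $|G|$ over $E_I$, and let $D_I$ be the average of $|G(a)-G(b)|$ over $E_I\times E_{\hat I}$. Then $A_I\le A_{\hat I}+D_I$. Also $A_{I_0}\le2D_{I_0}$, because $G$ vanishes on at least half of $E_{I_0}$. With sums taken over the tree,

$$V(x)=\sum_I|E_I|A_I\le2\sum_I|E_I|\sum_{I'\supseteq I}D_{I'}=2\sum_I|I|D_I.$$

Since $|I|/(|E_I||E_{\hat I}|)\le4/|\hat I|$, this proves (7).

Under $du$ restricted to $\Gamma$, both $a$ and $b$ have marginal density at most 1 on $[0,1)$. In particular $\Gamma$ has mass at most 1, which settles (8) for $j=-1$. For $0\le j\le J$, the triples with $|I|\ge2^{-j}$ contribute to $\int_\Gamma\alpha_j\,du$ at most

$$2\cdot2^j\int\nu_x([t-2^{1-j},t+2^{1-j}])\,dt=8.$$

The other triples contribute at most $\sum_{k>j}2^{j-k}\sum_{|I|=2^{-k}}\nu_x(5I)\le6$. This is the first part of (8).

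For the second part, let $(I,a,b)\in\Gamma$. If $|I|<2^{-j}$, then $\alpha_j\le d(I)$. Otherwise, for $t\in\{a,b\}$, let $I_t\subseteq I$ be the dyadic interval of length $2^{-j}$ containing $t$. Then $\alpha_j\le d(I_a)+d(I_b)$.

If $I_t$ lies in no child of $I$, then $d(I_t)\le30\,d(I)$. If it lies in a child $I'$, then $t\in E_{I'}$, so $d(I_t)\le30\,d(I')$. Comparing $I'$ with the dyadic interval of twice its length and using maximality gives $d(I')\le60\,d(I)$. This proves (8).

**2) Sample a test function.** Fix $\eta\in(0,1]$ and put

$$\eta_I=\eta+|I|,\qquad H(u)=\eta_I\,d(I)+\eta\Big(\sum_{j=-1}^J\alpha_j(u)^2\Big)^{1/2}.$$

Let $h_{\max}$ be a finite upper bound on $2H(u)$ over all $u$ and $x$. Let $\Pi$ be a Poisson process of points $(u,h)$, $0<h\le h_{\max}$, with intensity $du\,dh$. The same process is used for every $x$.

The *candidates* for $x$ are the points with $u\in\Gamma$ and $H(u)\le h\le2H(u)$. A candidate has *loads* $\beta_j=\eta\alpha_j(u)/h$ for $-1\le j\le J$, and they satisfy $\sum_j\beta_j^2\le1$. By (8), the sum of the $j$th loads of all candidates has mean at most 14.

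Delete a candidate if, for some $j$ with $\beta_j>0$, the other candidates whose $j$th load is at most $\beta_j$ have total $j$th load above 30. All deletions are made simultaneously. Let $\Pi_x$ be the set of survivors. By considering a survivor with the largest $j$th load, we get

$$\sum_{(u,h)\in\Pi_x}\frac{\alpha_j(u)}h\le\frac{31}\eta\qquad\text{for all }j\ge-1.\tag{9}$$

Given one candidate, the others form a Poisson process with unchanged intensity (the Mecke formula; Last & Penrose, 2017). Apply Chernoff's bound with parameter $1/\beta_j$, using $e^s-1\le2s$ on $[0,1]$. Index $j$ causes deletion with probability at most $e^{(28-30)/\beta_j}\le\beta_j^2/2$. Hence each candidate survives with probability at least $1/2$.

Let $\sigma_u\in\{-1,1\}$ be the sign of $G(a)-G(b)$, and define

$$\Phi_x=\sum_{(u,h)\in\Pi_x}\frac{\sigma_u\phi_u}h,\qquad v_i=v_i(x,\Phi_x).$$

By (9) with $j=-1$, we have $|v_i|\le62/\eta$. We need three expectations over $\Pi$.

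First, $\sum_ix_iv_i=r\sum_{\Pi_x}|G(a)-G(b)|/h$. So (7) gives

$$\mathbb E_\Pi\sum_ix_iv_i\ge\frac{r\ln2}2\int_\Gamma|G(a)-G(b)|\,du\ge\frac{rV(x)}{24}.\tag{10}$$

Second, $|\Phi_x(y)|$ is at most the sum of $\mathbf 1_{5I}(y)/h$ over all candidates. This sum has mean at most $\sum_I|I|\mathbf 1_{5I}(y)\le12$ and variance at most $\int_\Gamma\mathbf 1_{5I}(y)H(u)^{-1}du$. The integral of this variance against $\nu_x$ is at most $\int_\Gamma(|I|/\eta_I)\,du\le1$. Therefore

$$\mathbb E_\Pi\sum_iv_i^2\le4r\,\mathbb E_\Pi\int\Phi_x^2\,d\nu_x\le Cr.\tag{11}$$

Third, define the *cost*

$$K_x=2\sum_{(u,h)\in\Pi_x}\ln\frac h{\eta_Id(I)}+2\sum_{(u,h)\in\Pi}\min\left\{1,\Big(\frac{\eta_I\,\nu_x(9I)}{h|I|}\Big)^2\right\}.$$

Since $\int_0^\infty\min\{1,(s/h)^2\}\,dh=2s$, the second term has mean at most $4\sum_I\eta_I\nu_x(9I)\le C(1+\eta J)$.

The logarithm in the first term is nonnegative for every candidate, and is at most $2H/(\eta_Id(I))$. By (8) and $\eta\le\eta_I$, the first term has mean at most

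$$4\int_\Gamma\frac{H(u)^2}{\eta_Id(I)}\,du\le8\int_\Gamma\eta_Id(I)\,du+C\eta\sum_{j=-1}^J\int_\Gamma\alpha_j\,du.$$

The first integral on the right is at most $\sum_I\eta_I\nu_x(5I)$. Using (8) again, we obtain

$$\mathbb E_\Pi K_x\le C(1+\eta J).\tag{12}$$

**3) Guess $x$ from coarse scales to fine ones.** Let $\varepsilon=\eta/(3000\gamma r)$. Since $\gamma r\ge1$, we have $|\varepsilon v_i|\le1/2$. Draw $U$ uniformly from $[-1,1]^r$, independently of $\Pi$.

Consider the following random procedure, which makes no reference to $x$. Start from $x^0=(1,\dots,1)$. At stage $j=0,1,\dots$, do two things.

- Give each point $(u,h)\in\Pi$ with $|I|=2^{-j}$ an independent label $-1$, $0$ or $1$, with probabilities proportional to $\pi,1,\pi$, where
$$\pi=\min\left\{1,\Big(\frac{\eta_I\,\nu_{x^j}(7I)}{h|I|}\Big)^2\right\}.$$
There are no such points when $j>J$.
- Let $\Phi^j$ be the sum of $\text{label}\cdot\phi_u/h$ over all points labelled so far, and set $x_i^{j+1}=\operatorname{sign}\big(U_i+\varepsilon v_i(x^j,\Phi^j)\big)$, with $\operatorname{sign}0=1$.

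The output is $x^{j^*}$, for a fixed $j^*>J$ with $2^{-j^*}<\gamma$.

Fix $x$ and $\Pi$. We bound from below the probability that the output is $x$. Let $Y_i=x_i(U_i+\varepsilon v_i)$. All the $Y_i$ are positive with probability $2^{-r}\prod_i(1+\varepsilon x_iv_i)$. Given this event, they are independent and uniform on intervals that start at 0 and have length at least $1/2$.

For $j\ge0$, put

$$w_{ij}=\sum_{(u,h)\in\Pi_x}\frac1h\int\Delta_j^u\,d\big(\nu_i^+(x)+\nu_i^-(x)\big),$$

$$N_j=\#\{i:Y_i\le\varepsilon w_{ij}\},\qquad m_j=\frac{2^{-j-1}}\gamma.$$

By (9), $\sum_iw_{ij}\le62r2^{-j}/\eta$. Given that all $Y_i>0$, the count $N_j$ is thus a sum of independent indicators, with mean at most $2\varepsilon\sum_iw_{ij}\le m_j/12$.

If $m_j<1$, Markov's inequality gives $\Pr(N_j>m_j)\le m_j/12$. If $m_j\ge1$, Chebyshev's inequality gives $\Pr(N_j>m_j)\le1/(6m_j)$. These conditional probabilities sum to at most $1/6+1/3$.

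Let $\mathcal E_x$ be the event that all $Y_i>0$ and all $N_j\le m_j$. It depends only on $(\Pi,U)$, and we have shown that

$$\Pr(\mathcal E_x\mid\Pi)\ge2^{-r-1}\prod_i(1+\varepsilon x_iv_i).\tag{13}$$

Call a label *correct* if it equals $\sigma_u$ at a point of $\Pi_x$, or 0 at any other point. We claim that on $\mathcal E_x$, if all labels before stage $j$ are correct, then each atom of each $\nu_i^\pm(x^j)$ is within $2^{-j}$ of the corresponding atom of $\nu_i^\pm(x)$.

This is clear for $j=0$. Suppose it holds for $j$, and that the labels of stage $j$ are also correct. By (6), $|v_i(x^j,\Phi^j)-v_i|\le w_{ij}$. So $x_i^{j+1}\ne x_i$ forces $Y_i\le\varepsilon w_{ij}$. Hence $x^{j+1}$ and $x$ differ in at most $m_j$ coordinates, and their atoms differ by at most $\gamma m_j=2^{-j-1}$. This proves the claim. Since $m_{j^*-1}<1$, it also shows that the output is $x$ if all labels are correct.

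At a stage reached with correct labels, the claim gives

$$\nu_x(5I)\le\nu_{x^j}(7I)\le\nu_x(9I)\qquad\text{for }|I|=2^{-j}.$$

The label 0 has probability at least $e^{-2\pi}$, and each other label has probability at least $\pi e^{-2\pi}$. At points of $\Pi_x$ we have $\pi\ge(\eta_Id(I)/h)^2$. Thus, for $(\Pi,U)\in\mathcal E_x$, all labels are correct with probability at least $e^{-K_x}$.

The probabilities of the possible outputs sum to 1. Together with (13), this yields

$$2^{-r}\sum_x\mathbb E_\Pi\Big[e^{-K_x}\prod_i(1+\varepsilon x_iv_i)\Big]\le2.\tag{14}$$

**4) Derive the tail bound.** Apply to (14) the inequality $1+s\ge e^{s-s^2}$, valid for $|s|\le1/2$, and then Jensen's inequality over $\Pi$. By (10)–(12),

$$2^{-r}\sum_x\exp\big(\varepsilon rV(x)/24\big)\le\exp\big(C(\varepsilon^2r+1+\eta J)\big).$$

Now let $(z_i^+)$ and $(z_i^-)$ be independent random training sets, and let $x$ be uniform. The used entries form a training set $Z$, and the unused entries form an independent copy of it. Given $Z$, the loss distribution on the unused entries has expectation $\mu$.

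Since $W_\theta$ is convex in each argument, $W_\theta(\mu,\hat\mu)\le\mathbb E[V\mid Z]$. By Jensen's and Markov's inequalities, with probability at least $1-\delta$,

$$W_\theta(\mu,\hat\mu)\le C\Big(\varepsilon+\frac{p+\eta J}{\varepsilon r}\Big)\le C\Big(\frac\eta{\gamma r}+\frac{\gamma p}\eta+\gamma J\Big).$$

Taking $\eta=\min\{1,\gamma\sqrt{rp}\}$ proves (5). □

**Corollary 1.** *Under the assumptions of Theorem 1, with $0<\tau\le B$, bound (3) holds with probability at least $1-\delta$. If moreover $\delta\le\max\{\tau/B,1/r\}$, then with probability at least $1-\delta$,*

$$W(\mu,\hat\mu)\le C\left[\tau\ln\frac e\delta+B\sqrt{\frac{\ln(e/\delta)}r}\right].$$

*Proof.* Take $\theta=\max\{\tau,B/r\}$ and use (4). In the second case, $\ln(B/\theta)\le\ln(1/\delta)$. □

On this one event, every Lipschitz function of the loss generalizes, even if it is selected using the training data. So does every average of the loss quantiles with bounded weights, such as a trimmed mean.

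## 5. Case Study

We now consider the pairwise case, in which $\xi=(x_1,x_2,y)$ with $y\in\{-1,1\}$. The *margin* of $f$ is $y(f(x_1)-f(x_2))$. Let $K$ be a kernel with $K(x,x)\le\kappa^2$. Both algorithms below minimize

$$\sum_iw_i\hat L_{\rm hinge}(f;z_i)+\lambda\|f\|_K^2$$

for suitable fixed weights $w_i$. In this section, $\hat\mu$ and $\mu$ are the training and test distributions of the margin clipped to $[-1,1]$.

**Lemma 2.** *Replacing one query changes every margin by at most $4\kappa^2\max_iw_i/\lambda$.*

*Proof.* We follow Bousquet and Elisseeff (2002). The margin and the hinge loss are $2\kappa$-Lipschitz in $f$. Let $f$ and $f'$ be the minimizers before and after $z_i$ is replaced. Adding the two strong convexity inequalities gives $2\lambda\|f-f'\|_K^2\le4\kappa w_i\|f-f'\|_K$. Hence $\|f-f'\|_K\le2\kappa w_i/\lambda$. □

The clipped margin therefore satisfies the conclusion of Lemma 1. Theorem 1 with $B=1$ and $\theta=1/r$, combined with (4), gives the next two results.

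### 5.1. Margin Distribution of Ranking SVM

Here $w_i=n_i/\sum_jn_j$.

**Theorem 2.** *For Ranking SVM, with probability at least $1-\delta$,*

$$W(\mu,\hat\mu)\le C\left[\frac{\kappa^2\max_in_i}{\lambda\sum_in_i}\ln\frac{er}\delta+\sqrt{\frac{\ln(e/\delta)}r}\right].$$

### 5.2. Margin Distribution of IRSVM

Here $w_i=1/r$.

**Theorem 3.** *For IRSVM, with probability at least $1-\delta$,*

$$W(\mu,\hat\mu)\le C\left[\frac{\kappa^2}{\lambda r}\ln\frac{er}\delta+\sqrt{\frac{\ln(e/\delta)}r}\right].$$

**Remark 1.** For IRSVM with $\lambda=r^{-1/2}$, bound (1) does not tend to zero even for one fixed loss. Theorem 3 gives the rate $r^{-1/2}\ln r$ simultaneously for all 1-Lipschitz functions of the clipped margin.

## 6. Lower Bound and Discussion

### 6.1. Necessity of the Logarithm

**Theorem 4.** *Let $X=\min\{B,\tau\sqrt r\}/\max\{\theta,\tau\}$ exceed a sufficiently large universal constant. There are a ranking problem with losses in $[0,B]$ and an algorithm with query-level stability $\tau$ such that, with probability at least $1/3$,*

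$$W_\theta(\mu,\hat\mu)\ge c\,\tau\,\frac{\ln X}{\ln\ln X}.$$

We first record some facts about the largest of many random sums.

**Lemma 3.** *Let $m$ and $n/m^2$ exceed a sufficiently large universal constant, and let $n/(2m^2)\le\ln M\le4n/m^2$. Let $s_{(1)}\ge s_{(2)}\ge\cdots$ be the column sums of an $n\times M$ matrix of independent uniform signs.*

*(i) Except with probability $Cm^2/n$, we have $cn/m\le s_{(3)}\le s_{(1)}\le4n/m$, and all inner products of distinct columns are at most $6n/m$ in absolute value.*

*(ii) For $t\ge1$ and $j\in\{1,2\}$,*

$$\Pr(s_{(j)}-s_{(j+1)}\le t)\le C\Big(\frac tm+\frac{m^2}n\Big),\qquad\Pr(s_{(1)}-s_{(2)}>t)\le C\Big(\frac mt+\frac{m^2}n\Big).$$

*Proof.* The upper bounds in (i) follow from Hoeffding's inequality and a union bound. Let $S$ be one column sum. We use the standard estimate $\Pr(S\ge s)\ge e^{-C(1+s^2/n)}$ for $0\le s\le n$. For small $c$, the expected number of sums of size at least $cn/m$ is at least $e^{n/(8m^2)}$. Chebyshev's inequality completes (i).

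Let $\mathcal R$ be the set of possible values of $S$ in $[cn/m,4n/m]$. The ratio

$$\frac{\Pr(S=s+2)}{\Pr(S=s)}=\frac{n-s}{n+s+2}$$

is at most $1-c/m$ for $s\ge cn/m$, and at least $1-14/m$ for $0\le s\le6n/m$. For $y\in\mathcal R$, summing $\lfloor m\rfloor$ consecutive terms gives $\Pr(S\ge y)\ge cm\Pr(S=y)$. It follows that

$$\Pr(S>y+t)\ge(1-Ct/m)\Pr(S\ge y),\qquad\Pr(S>y+t)\le(Cm/t)\Pr(S>y).$$

Let $Y$ be the maximum of $M-j$ column sums, independent of $S$. By symmetry,

$$\Pr(s_{(j)}-s_{(j+1)}>t,\ s_{(j+1)}\in\mathcal R)=\binom Mj\mathbb E\big[\Pr(S>Y+t\mid Y)^j\,\mathbf 1\{Y\in\mathcal R\}\big].$$

By the first tail comparison, this is at least $(1-Ct/m)_+^j\Pr(s_{(j+1)}\in\mathcal R)$. For $j=1$, the second comparison bounds it by $(Cm/t)M\Pr(S>Y)\le Cm/t$. Together with (i), these prove (ii). □

*Proof of Theorem 4.* Let $A$ be a large universal constant, and let $J$ be the largest integer with $(AJ)^{2J}\le X/6$. Then $J\ge c\ln X/\ln\ln X$. Put

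$$\rho=AJ,\qquad o_k=\frac{6\max\{\theta,\tau\}}\tau\,\rho^{2(J-k)},\qquad m_k=\rho\,o_k.$$

Thus $o_{k-1}=\rho m_k$ and $o_0\le\min\{B/\tau,\sqrt r\}$.

**1) Construct the algorithm.** A query $q$ is a vector of independent uniform signs. Its coordinates form $J$ groups, and group $k$ has $\lceil\exp(r4^{1-k}/m_k^2)\rceil$ coordinates. The only possible associate of $q$ is $q$ itself, with relevance score $-B/2$. We use the absolute loss, which equals $B/2+f(q)$ when $|f|\le B/2$. Cases (a) and (b) of Section 3 then coincide.

The algorithm builds a tree of *cells* of depth $J$, whose root is the whole query space. In a cell of depth $k-1$, it sums each coordinate of group $k$ over the training queries in that cell. Let $a$ and $b$ be the coordinates with the largest and second largest sums, with ties broken in a fixed order. Put

$$\Lambda=s_{(1)}-s_{(2)},\qquad\Lambda'=s_{(2)}-s_{(3)}.$$

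The cell splits into four children according to $(q_a,q_b)$.

For a query $q$, let $Q_0\supset\dots\supset Q_J$ be its cells, and let $a_k,b_k,\Lambda_k,\Lambda_k'$ belong to $Q_{k-1}$. Write $[y]_t$ for $y$ clipped to $[-t,t]$. Set $\sigma_1=1$, $\sigma_{k+1}=\sigma_kq_{a_k}q_{b_k}$ and $F_{J+1}=0$, and define

$$F_k=\sigma_k\Lambda_kq_{a_k}+\Big[2o_kq_{b_k}+[F_{k+1}]_{o_k}\Big]_{\min\{\Lambda_k,\Lambda_k'\}},\qquad f_Z(q)=\frac\tau6[F_1]_{o_0}.$$

This makes sense for training sets of any size, and $|f_Z|\le B/2$.

**2) Verify stability.** Give one training query $q'$ a weight $t\in[0,1]$ in all the sums. For a fixed cell $Q_{k-1}$ and sign $\sigma_k$, the value $F_k$ is continuous in $t$, by backward induction on $k$. Indeed, its first term vanishes wherever $a_k$ can change, and its second term vanishes wherever $(a_k,b_k)$ can change.

Split $[0,1]$ into finitely many intervals on which all selected coordinates and all clipping branches are constant. On each of them, for some $k^*\ge0$,

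$$[F_1]_{o_0}=\sum_{k\le k^*}\sigma_k\Lambda_kq_{a_k}+\text{constant}+T,\qquad T\in\{0,\pm\Lambda_{k^*},\pm\Lambda'_{k^*}\}.$$

The $k$th summand has slope $\sigma_kq_{a_k}(q'_{a_k}-q'_{b_k})\mathbf 1\{q'\in Q_{k-1}\}$. When $q'\in Q_k$, this equals $\sigma_k-\sigma_{k+1}$. These slopes telescope to a total of absolute value at most 2.

At most one $k$ has $q'\in Q_{k-1}\setminus Q_k$, and it contributes at most 2. The term $T$ also contributes at most 2. The total slope is therefore at most 6 in absolute value, so deleting $q'$ changes the loss by at most $\tau$.

**3) Exhibit a Lipschitz function.** Consider a cell of depth $k-1$ containing $n$ training queries. Call it *good* if the event in Lemma 3(i) holds for group $k$ with $m=m_k$, and

$$\min\{\Lambda,\Lambda'\}\ge7o_k,\qquad\Lambda\le o_{k-1}/2.$$

Call a cell *live* if all its proper ancestors are good. Call a live cell *terminal* if it has depth $J$ or is not good. The terminal cells partition the query space.

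We measure losses from $B/2$ in units of $\tau/6$. On a live cell $Q$ of depth $k$, the clippings at its ancestors are inactive. The loss there is

$$y_Q+[F_{k+1}]_{o_k},\qquad\text{where }y_Q=\sum_{j\le k}(\sigma_j\Lambda_jq_{a_j}+2o_jq_{b_j})$$

is constant on $Q$. Smoothing moves a loss by at most $o_J/2$. The smoothed losses of $Q$ therefore lie in the interval with centre $y_Q$ and radius $3o_k/2$.

These intervals are nested along the tree. Two siblings of depth $k$ have intervals at distance at least $o_k$ if they agree in $q_{a_k}$. If they disagree, the distance is at least $2\Lambda_k-7o_k\ge\Lambda_k$.

On the interval of a terminal cell of depth $k$, define $\phi$ to be the constant $\sum_{j\le k}\Lambda_jq_{a_j}$. For any level $k$, the terms beyond that level total at most $\sum_{j>k}o_{j-1}/2\le o_k$ in absolute value. So if two terminal cells first separate at level $k$, their values of $\phi$ differ by at most $2o_k$ or $2\Lambda_k+2o_k$, in the two cases above.

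Hence $\phi$ is 3-Lipschitz, and it extends to the line with the same constant. Its value at any smoothed loss of $q$ is

$$\sum_{Q\text{ live and good}}\Lambda(Q)\,q_{a(Q)}\mathbf 1\{q\in Q\}.$$

For a fresh query this has mean zero, since membership in $Q$ involves only earlier groups. Averaging it over the training queries gives, in the original units,

$$W_\theta(\mu,\hat\mu)\ge\frac\tau{18r}\sum_{Q\text{ live and good}}\Lambda(Q)\,s_{(1)}(Q).\tag{15}$$

**4) Estimate the sum.** Each child of a good cell of depth $k-1$ holds a fraction of that cell's training queries between $\frac14(1-14/m_k)$ and $\frac14(1+14/m_k)$. For large $A$, a live cell of depth $k-1$ therefore has $n$ within a factor 2 of $r4^{1-k}$. In particular,

$$n/m_k^2\ge r/(2m_1^2)\ge\rho^2/2.$$

The cell, and whether it is live, are determined by groups $1,\dots,k-1$. So Lemma 3 applies conditionally on those groups. For large $A$, a live cell fails to be good with probability at most $C/\rho\le1/(4J)$. For a small universal $c'$, it has $\Lambda\le c'm_k$ with probability at most $1/4$.

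Thus, for each of the $4^{k-1}$ positions at depth $k-1$, the cell in that position is live, good and has $\Lambda>c'm_k$ with probability at least $1/2$. Let $Y$ be the sum of $4^{1-k}$ over all such cells, for $1\le k\le J$. Then $Y\le J$ and $\mathbb EY\ge J/2$, so $\Pr(Y\ge J/4)\ge1/3$.

All terms in (15) are nonnegative, and each cell counted by $Y$ contributes at least $cr4^{1-k}$. Hence $W_\theta\ge c\tau Y$, which proves the theorem. □

### 6.2. Discussion

The proof of Theorem 1 uses only stability under replacement. For that class of algorithms and $\delta\le\theta/B$, the theorem is optimal up to constants, after capping at $B$. This is because $W_\theta$ dominates the gap between the means, for which (2) is optimal.

At constant confidence, suppose that $B/\sqrt r\le\tau\le\theta$. Then $X=B/\theta$, and Theorem 4 shows that the term $\tau\ln(B/\theta)$ can be reduced by at most a factor of order $\ln\ln(B/\theta)$.

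For example, take $B=1$ and $\tau=r^{-1/2}$. The gap between the means is $O(r^{-1/2})$, while the worst-case Wasserstein distance lies between

$$\frac{c\ln r}{\sqrt r\,\ln\ln r}\qquad\text{and}\qquad\frac{C\ln r}{\sqrt r}.$$

## 7. Conclusions

We have shown that query-level stability and a bounded loss make the entire loss distribution generalize, with an error nearly linear in the stability coefficient. The result contains the optimal bound for the mean. It extends that bound to the Wasserstein distance at the price of an additive term $\tau\ln(B/\tau)$, and a lower bound shows that nearly all of this term is necessary.

Three questions remain. (1) We have not closed the gap of $\ln\ln(B/\tau)$ at constant confidence. (2) Our constants are large and have not been optimized. (3) The proof uses the order of the real line, so the joint distribution of several ranking statistics will need a further argument.
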